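# Latent Sample Calculus for Spatial Neutral to the Right Processes under General Likelihoods

Claude

*Autonomous unpublished manuscript*

James (2006) found the posterior distribution of a spatial neutral to the right (NTR) process for complete data and for multiplicative intensity models. Here his likelihood is multiplied by an arbitrary nonnegative integrable functional $L$ of the unknown distribution. The priors have no drift and at most finitely many fixed atoms. We determine when his posterior formula remains exactly valid, conditionally on a finite latent sample of complete observations. This happens if and only if, off a null set, $L$ is lower semicontinuous in total variation and satisfies a polynomial lower bound. For regular priors, which have infinite jump activity and no jumps of size one, nothing is gained by censoring or truncating the latent sample. When $\log L$ is Lipschitz, the law of a latent sample is given explicitly. Under a moment condition on the Lévy measure, its size is bounded in probability by a polynomial in the Lipschitz constant. The results cover smooth transformation models. For regular priors and selection biased data, a representation exists exactly when the selection weights are essentially bounded.

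*AMS subject classifications.* Primary 62G05; secondary 62F15, 60G57.

*Keywords and phrases.* Bayesian nonparametrics, Bernoulli factory, Neutral to the right processes, Selection bias, Survival analysis.

## 1 Introduction

The neutral to the right priors of Doksum (1974) are closed under sampling. Ferguson and Phadia (1979) and Hjort (1990) computed their posteriors under right censoring, and Kim (1999) and Kim and Lee (2003) treated counting processes and the Cox model. James (2006) attached marks in a Polish space to the jumps of the hazard. His main result, given in increasing generality as Theorems 2, 3 and 4, describes the posterior of the resulting spatial NTR process. (Numbering follows the manuscript dated June 26, 2005.) The Lévy measure is multiplied by a factor determined by the individuals at risk, and an independent jump is placed at each distinct observation. The proof requires the likelihood to be a product over the jumps of the hazard.

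Other work has enlarged the class of priors. Examples are the Markov priors of Balan (2004), the vectors of NTR processes of Epifani and Lijoi (2010) and Riva-Palacio and Leisen (2018), and the infinitely divisible priors of Brück (2025). Likelihoods without the product form are usually handled by imputation, as in Antoniak (1974), Lo (1984), Doss (1994) and Theorem 6 of James (2006). In those models the data arise from a finite complete sample, so the likelihood is a polynomial in the unknown distribution $F$. Special devices exist for some other models, such as weighted sampling [Lo (1993)]. Dalal and Hall (1980) give general approximations by mixtures of Dirichlet processes, which are not identities.

This article allows an arbitrary further factor $L(F)$ in the likelihood. Theorem 1 shows that James's formula holds exactly, given a finite latent sample, if and only if $L$ satisfies two conditions off a null set. It must be lower semicontinuous in total variation, and it must have a polynomial lower bound, made precise in Section 4.1. The data need not have been produced from any sample. In particular, every integrable continuous $L$ that is bounded away from zero is covered. The case $L=1$ is James's result. To my knowledge the criterion is new even for the Dirichlet process.

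The method descends from the theory of Bernoulli factories. Keane and O'Brien (1994) showed that continuity and a polynomial bound decide which functions of a coin's bias can be simulated from tosses of the coin. Paes Leme and Schneider (2023) treat finitely many coins. Our repeated subtraction of polynomials follows Keane and O'Brien. The comparison of a sample with its halves in Section 5 follows Nacu and Peres (2005); see also Łatuszyński, Kosmidis, Papaspiliopoulos and Roberts (2011). Jacob and Thiery (2015) study nonnegative unbiased estimation of functions of a mean. The additional difficulty here is that the parameter space is not separable in total variation, and empirical measures do not converge uniformly over it.

Section 2 recalls James's formula, and Section 3 introduces general likelihoods. Section 4 proves the criterion. Section 5 gives explicit weights when $\log L$ is Lipschitz and bounds the size of the latent sample. Section 6 treats selection bias and truncation. The necessity statements concern mixtures of laws of James's form, and not mixtures over arbitrary Lévy measures. No claim is made about the running time of sampling algorithms.

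## 2 Spatial NTR processes

Let $\mathcal S=(0,\tau)\times\mathcal X$, where $\tau\le\infty$ and $\mathcal X$ is Polish, and put $\mathcal S_t=(0,t]\times\mathcal X$. Let $N$ be a Poisson random measure on $(0,1]\times\mathcal S$ with mean measure
$$\lambda(du,ds,dx)=\rho(du|s)\,\eta(ds,dx).$$
We assume that $\eta$ is $\sigma$-finite and charges no single time, and that $\int u\rho(du|s)<\infty$ for each $s$. We also assume that $\int u\,d\lambda$ is finite over each $\mathcal S_t$, $t<\tau$, and infinite over $\mathcal S$.

Add $r\ge0$ fixed points $(s_l,x_l)$ with distinct times. They carry jumps $U_l\in(0,1]$ with laws $\nu_l$, independent of each other and of $N$. With sums and products running over all jumps $(u,s,x)$, fixed or not, define
$$\Lambda=\sum u\,\delta_{(s,x)},\qquad S(t)=\prod_{s\le t}(1-u),\qquad F(ds,dx)=S(s-)\Lambda(ds,dx).$$
Then $F$ is a *spatial NTR process*. We write $\Pi$ for the law of $F$ or of $\Lambda$, and $E$ for expectation under $\Pi$.

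Almost surely $F$ belongs to the Borel set $\mathcal D$ of discrete probability measures on $\mathcal S$. Measurability on $\mathcal D$ refers to the usual $\sigma$-field. Continuity always refers to the total variation distance
$$\|F-G\|=\sum_{y\in\mathcal S}|F\{y\}-G\{y\}|.$$

**Definition 2.1** The prior is *regular* if $\rho((0,1)|s)=\infty$ and $\rho(\{1\}|s)=0$ for every $s$, and each $U_l<1$ almost surely.

Beta processes, and hence Dirichlet processes, satisfying the assumptions above are regular.

A *sample* is an element $z=(z_1,\dots,z_k)$ of $\bigcup_{k\ge0}\mathcal S^k$, with $z_i=(T_i,X_i)$. Let $z_1^*,\dots,z_d^*$ be its distinct entries other than fixed points, with times $T_j^*$ and multiplicities $e_j$. Let $n_l$ be the multiplicity of the $l$th fixed point. Write $\eta^*$ for the measure on samples that equals $\prod_j\eta(dz_j^*)$ on each pattern of ties and of coincidences with fixed points.

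A *risk function* is a step function $Y:(0,\tau)\to[0,\infty)$ that has finitely many steps and vanishes near $\tau$. Put $D_Y=\prod(1-u)^{Y(s)}$ and
$$\mu(z,Y)=e^{-\int[1-(1-u)^{Y(s)}]d\lambda}\prod_{j=1}^d\int u^{e_j}(1-u)^{Y(T_j^*)}\rho(du|T_j^*)\prod_{l=1}^r\int u^{n_l}(1-u)^{Y(s_l)}\nu_l(du).$$
Suppose that $\mu(z,Y)>0$ and that the times $T_j^*,s_l$ are all different. Let $\Pi_{z,Y}$ be the spatial NTR law with Lévy measure
$$(1-u)^{Y(s)}\rho(du|s)\eta(ds,dx)\tag{1}$$
and with independent jumps at $z_j^*$ and at $(s_l,x_l)$ whose laws are proportional, respectively, to
$$u^{e_j}(1-u)^{Y(T_j^*)}\rho(du|T_j^*)\qquad\text{and}\qquad u^{n_l}(1-u)^{Y(s_l)}\nu_l(du).\tag{2}$$

**Proposition 2.1** (James (2006), Theorems 2 and 3 and Section 4.6) *For every $k$,*
$$D_Y\,\Lambda^k(dz)\,\Pi(d\Lambda)=\mu(z,Y)\,\eta^*(dz)\,\Pi_{z,Y}(d\Lambda).\tag{3}$$
*Here $Y$ may depend measurably on $z$, or be integrated against a kernel depending on $z$.*

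PROOF. On each pattern, the multivariate Mecke formula [Last and Penrose (2018), Theorem 4.4] replaces the sum over $d$ distinct points of $N$ by an integral against $\lambda^d$. The remaining points form a copy of $N$. Their contribution to $D_Y$ changes their intensity to (1) and produces the exponential factor in $\mu$, by Proposition 1 of James (2006). The other factors are those in (2). $\square$

For complete data take $Y_z(s)=\#\{i:T_i>s\}$, and write $\Pi_z=\Pi_{z,Y_z}$. Call $z$ *admissible* if this law is defined. Since $F^k(dz)=D_{Y_z}\Lambda^k(dz)$, formula (3) becomes
$$F^k(dz)\,\Pi(dF)=M(dz)\,\Pi_z(dF),\qquad M(dz)=\mu(z,Y_z)\eta^*(dz).\tag{4}$$
On each $\mathcal S^k$, $M$ is a probability measure carried by admissible samples. For every admissible $z$,
$$F\{z_i\}>0\ \text{ for all } i,\qquad \Pi_z\text{-almost surely}.\tag{5}$$
Indeed, the jumps before $T_i$ are summable, and by (1) and (2) none of them equals one.

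## 3 General likelihoods

Let $L:\mathcal D\to[0,\infty)$ be measurable with $0<EL<\infty$, and set
$$\Pi^L(dF)=\frac{L(F)}{EL}\,\Pi(dF).$$

This notation also covers exact observations, whose laws are not dominated. Suppose the law of the data given $F$ has density $L$, depending on the data, with respect to one of the likelihoods in Theorems 2 to 4 of James (2006). Suppose also that follow-up ends before $\tau$. His theorems absorb that likelihood into a new spatial NTR law $\Pi$, with fixed atoms at the observed events. Multiplying his disintegration by $L$ shows that the full posterior is $\Pi^L$ for almost all data.

**Definition 3.1** The law $\Pi^L$ has a *latent sample representation* if
$$\Pi^L=\int\Pi_z\,Q(dz)$$
for a probability measure $Q$ on admissible samples. The size of the latent sample is denoted by $K$.

The following examples are not polynomials in $F$ in general.

### 3.0.1 Transformation models

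Let individual $i$ have survival function $\psi_i(S(t))$ and receive the mark of the jump at which it fails. Here $\psi_i$ is an increasing continuously differentiable bijection of $[0,1]$, possibly depending on covariates. Assume that $\log\psi_i'$ is $b_i$-Lipschitz. Relative to the usual right censored likelihood, an event at $T_i$ and a censoring at $C_i$ contribute, respectively,
$$\int_0^1\psi_i'\big(vS(T_i-)+(1-v)S(T_i)\big)\,dv\qquad\text{and}\qquad\int_0^1\psi_i'\big(vS(C_i)\big)\,dv.$$
The survival functions of $F$ and $G$ differ by at most $\|F-G\|/2$. Hence $\log L$ is Lipschitz with constant $\sum_ib_i/2$. Proportional odds is a special case. No frailty representation of $\psi_i$ is required.

### 3.0.2 Noisy functionals and tilted priors

Let $\Phi$ be a measurable Lipschitz functional, such as the mean of a bounded medical cost. A report $y$ of $\Phi(F)$ with Laplace error has $L(F)=\exp(-|y-\Phi(F)|/\sigma)$. A factor $L$ can also be part of the prior, in which case the prior hazard need not have independent increments.

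### 3.0.3 Selection bias

Write $F(w)=\int w\,dF$. Observations drawn from $w_iF/F(w_i)$ give $L(F)=\prod_iF(w_i)^{-1}$. This includes length bias, right truncation and double truncation.

## 4 Posterior analysis

### 4.1 Polynomial minorants

By a *polynomial* we mean a functional $p(F)=\int c\,dF^k$, where $k\ge0$ and $c$ is bounded, Borel and **nonnegative**. Polynomials are Lipschitz. They are closed under products, and also under sums, since the degree can be raised by adding unused variables.

Say that $L$ satisfies **condition (C)** if there is a measurable set $\mathcal G\subset\mathcal D$ with $\Pi(\mathcal G)=1$ such that the following hold.

**(C1)** The restriction of $L$ to $\mathcal G$ is lower semicontinuous.

**(C2)** There are numbers $\delta_i>0$ and Borel sets $A_i\subset\mathcal S^{k_i}$, $i=1,2,\dots$, such that
$$L(F)\ge\delta_iF^{k_i}(A_i)\qquad\text{for all }F\in\mathcal G\text{ and all }i.$$
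Moreover, each $F\in\mathcal G$ with $L(F)>0$ has $F^{k_i}(A_i)>0$ for some $i$.

The main step is to capture a fixed fraction of $L$ with one polynomial lying below it.

**Lemma 4.1** *If $L$ satisfies (C) and $0<EL<\infty$, there is a polynomial $p$ such that $p\le L/2$ almost surely and $Ep\ge EL/5$.*

PROOF. For $j\ge1$ and $F\in\mathcal D$ define
$$H_j(F)=\min\Big\{j,\ \inf_{G\in\mathcal G}\big[L(G)+j\|F-G\|\big]\Big\},\qquad q_j(F)=\frac1j\sum_{i\le j}F^{k_i}(A_i).$$
The function $H_j$ is $j$-Lipschitz, and $H_j\le L$ on $\mathcal G$. By (C1), $H_j\uparrow L$ on $\mathcal G$. The sets $\{H_j<a\}$ are projections of Borel sets, so $H_j$ is universally measurable [Kechris (1995), Theorem 21.10].

By (C2) and monotone convergence, we can fix $j$ and then $\varepsilon>0$ so that, with $H=H_j$ and $q=q_j$,
$$E\big[(H-2j\varepsilon)_+\,I\{q>0\}\big]>\tfrac45EL.\tag{6}$$
With $\delta=\min_{i\le j}\delta_i$ we have $\delta q\le L$ on $\mathcal G$.

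Let $F_k$ and $F_k'$ be the empirical measures of two independent samples of size $k$ from $F$. Write $E_F$ for expectation over these samples, and put
$$v_k(F)=E_F\big[(H(F_k)-2j\varepsilon)_+\,I\{\|F_k-F_k'\|\le\varepsilon\}\big].$$
The second sample yields a bound that is uniform in $F$:
$$v_k(F)\le H(F)+je^{-k\varepsilon^2/2}\qquad\text{for all }F\in\mathcal D.\tag{7}$$
To prove it, condition on $F_k$. If $\|F_k-F\|\le2\varepsilon$, the integrand is at most $H(F)$. Otherwise Jensen's inequality shows that the conditional mean of $\|F_k-F_k'\|$ exceeds $2\varepsilon$. Changing one point of the second sample changes this distance by at most $2/k$. The bounded differences inequality of McDiarmid (1989) then bounds the conditional probability of $\|F_k-F_k'\|\le\varepsilon$ by $e^{-k\varepsilon^2/2}$. Since $H\le j$, this proves (7).

The error term in (7) could exceed $L$ where $L$ is small. To remove this problem, set
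$$p_k=\big[1-(1-q)^k\big]v_k.$$
Both $q$ and $1-q$ are polynomials. Hence so is $1-(1-q)^k=q\sum_{i<k}(1-q)^i$, and this factor is at most $\min(1,kq)$. For all large $k$ we obtain, on $\mathcal G$,
$$p_k\le H+jke^{-k\varepsilon^2/2}q\le\big(1+\delta^{-1}jke^{-k\varepsilon^2/2}\big)L\le2L.$$

Since $F$ is discrete, $F_k$ and $F_k'$ converge to $F$ in total variation. Thus $p_k$ converges boundedly to $(H-2j\varepsilon)_+I\{q>0\}$. By (6), $Ep_k\ge\frac45EL$ for large $k$.

Fix such a $k$. The integrand defining $v_k$ agrees, off an $M$-null set, with a Borel function taking values in $[0,j]$. By (4), this replacement changes $v_k$ only on a $\Pi$-null set. After making it, take $p=p_k/4$. $\square$

### 4.2 The posterior distribution

**THEOREM 1.** *Let $\Pi$ be a spatial NTR law as in Section 2. Let $L\ge0$ be measurable with $0<EL<\infty$. The following are equivalent.*

*(a) $\Pi^L$ has a latent sample representation.*

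*(b) There is a nonnegative Borel function $c$ on samples such that*
$$L(F)=\sum_{k\ge0}\int_{\mathcal S^k}c(z)\,F^k(dz)\qquad\Pi\text{-almost surely}.\tag{8}$$

*(c) $L$ satisfies condition (C).*

*In that case one may take*
$$Q(dz)=\frac{c(z)\,\mu(z,Y_z)\,\eta^*(dz)}{EL},\qquad EL=\int c(z)\,\mu(z,Y_z)\,\eta^*(dz).\tag{9}$$
*Given the latent sample $z$, the posterior is the spatial NTR process with Lévy measure (1) and independent jumps (2), where $Y=Y_z$.*

PROOF. *(b) implies (a).* By (4), for every measurable $h\ge0$,
$$E\Big[h(F)\sum_k\int c\,dF^k\Big]=\int c(z)\Big[\int h\,d\Pi_z\Big]M(dz).\tag{10}$$
This gives (a) and (9).

*(a) implies (b).* Let $A\subset\mathcal S^k$ have $M(A)=0$. Then $F^k(A)=0$ almost surely under $\Pi$. The same holds under $\Pi^L$, and hence under $\Pi_z$ for $Q$-almost every $z$. For admissible $z\in A$, however, (5) gives $F^k(A)>0$ almost surely under $\Pi_z$. So $Q(A)=0$. We may therefore write $Q=cM/EL$, and (10) gives (8).

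*(b) implies (c).* Let $\mathcal G$ be the set on which (8) holds. The series is an increasing limit of polynomials, which gives (C1). For (C2), use the sets $\{z\in\mathcal S^k:c(z)\ge1/j\}$ with constants $1/j$, for all $k\ge0$ and $j\ge1$.

*(c) implies (b).* Let $p^{(1)}$ be given by Lemma 4.1. Remove from $\mathcal G$ the null set where $p^{(1)}>L/2$. Put $L_1=L-p^{(1)}$ on the remaining set, and $L_1=0$ elsewhere. Then $L_1$ satisfies (C1), because $p^{(1)}$ is continuous. It satisfies (C2), because $L/2\le L_1\le L$ on that set.

Repeating the argument produces polynomials $p^{(i)}$ such that
$$L-\sum_{i\le n}p^{(i)}\ge0\ \text{ almost surely},\qquad E\Big[L-\sum_{i\le n}p^{(i)}\Big]\le(4/5)^nEL.$$
Hence $L=\sum_ip^{(i)}$ almost surely. Add the coefficients of equal degree to obtain $c$. Since $\int c\,dM=EL$, this function is finite off an $M$-null set, where it can be set to zero. $\square$

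**Corollary 4.1** *If $L$ is measurable, integrable, lower semicontinuous and bounded away from zero, then $\Pi^L$ has a latent sample representation. This applies to the models of Sections 3.0.1 and 3.0.2.*

PROOF. Condition (C2) holds with $A_i=\mathcal S$. $\square$

REMARK 1. Condition (C1) is a real restriction. Let $\Pi$ be a Dirichlet process for which $F(A)$ is uniform on $(0,1)$. Under any latent sample representation, $F(A)$ has a density that is a countable mixture of beta densities, and so is lower semicontinuous. This excludes $L=1+I\{F(A)\in C\}$ when $C$ is closed, nowhere dense and of positive Lebesgue measure.

REMARK 2. The theorem concerns exact representation. Approximation is always possible. If $Z_1,Z_2,\dots$ are iid from $F$, martingale convergence gives $E[E(L|Z_1,\dots,Z_k)|F]\to L$ in $L^1(\Pi)$, and each approximant has the form (8).

### 4.3 Censored and truncated latent samples

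One might hope to cover more likelihoods by mixing all the laws $\Pi_{z,Y}$. These include the posteriors for right censored and left truncated data. For regular priors this does not help, and (C2) reduces to a single inequality.

**THEOREM 2.** *If $\Pi$ is regular, the conditions of Theorem 1 are also equivalent to each of the following.*

*(d) $\Pi^L=\int\Pi_{z,Y}\,Q(dz,dY)$ for a probability measure $Q$ on admissible samples and risk functions.*

*(e) Condition (C1) holds on a set of full measure, and $L\ge\delta F^k(A)$ almost surely for some $\delta>0$, some $k$, and some $A\subset\mathcal S^k$ with $M(A)>0$.*

PROOF. Clearly (a) implies (d).

*(d) implies (e).* By regularity, $\mu(z,Y)$ is positive, $M$ and $\eta^*$ are equivalent, and (5) holds under each $\Pi_{z,Y}$. As in Theorem 1, the $z$-marginal of $Q$ is absolutely continuous with respect to $\eta^*$. Write
$$(EL)\,Q(dz,dY)=\mu(z,Y)\,\eta^*(dz)\,c(z,dY).$$
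Formula (3) gives
$$L=\sum_k\int\!\!\int D_Y\,c(z,dY)\,\Lambda^k(dz)\qquad\text{almost surely}.\tag{11}$$

Let $\mathcal G$ be the set where (11) holds, $S(t)>0$ for all $t<\tau$, and $F$ has at most one atom at each time. It has full measure. Suppose $F_n\to F$ within $\mathcal G$. The survival functions converge uniformly. On each $\mathcal S_t$ the jumps $F_n\{(s,x)\}/S_n(s-)$ therefore converge in $\ell^1$ and are eventually bounded away from one. So each $D_Y$ and each $\Lambda^k\{z\}$ converges. Apply Fatou's lemma in (11), keeping only the countably many samples made of atoms of $F$. This gives (C1).

Next choose integers $k,l$, a time $t<\tau$ and $\delta>0$ so that
$$A=\big\{z\in\mathcal S^k:\ c\big(z,\{Y:Y\le l\,I_{(0,t]}\}\big)\ge\delta\big\}$$
has positive $M$-measure. Since $\Lambda\ge F$, formula (11) yields
$$L\ge\delta F^k(A)S(t)^l=\delta F^{k+l}\big(A\times(\mathcal S\setminus\mathcal S_t)^l\big).$$
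The last set has positive $M$-measure because $S(t)>0$ almost surely.

*(e) implies (c).* It is enough to show that $M(A)>0$ forces $F^k(A)>0$ almost surely. By regularity, every atom of $\Lambda$ is an atom of $F$. For some pattern, the tuples $(z_1^*,\dots,z_d^*)$ that give a sample in $A$ form a set $A'$ with $\eta^d(A')>0$. A Poisson process with intensity $\eta$ contains such a tuple with positive probability.

Choose measurable functions $1=a_0(s)>a_1(s)>\cdots>0$ with $\rho([a_i(s),a_{i-1}(s))|s)\ge1$. The restrictions of $N$ to these strips are independent. The locations in each strip can be thinned to a Poisson process with intensity $\eta$. Almost surely one of these independent processes contains a tuple from $A'$. $\square$

## 5 Explicit weights and the size of the latent sample

Suppose now that $L$ is positive and measurable and that, for some $B>0$,
$$|\log L(F)-\log L(G)|\le B\|F-G\|,\qquad F,G\in\mathcal D.\tag{12}$$
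Put
$$m=\lceil40B\rceil,\qquad H=(L/\inf L)^{1/m}.$$
Since $\mathcal D$ has diameter two, $1\le H\le e^{1/20}$. The Lipschitz constant of $H$ is at most $e^{1/20}/40<1/32$.

### 5.1 Construction

Fix a point $y_0\in\mathcal S$. For a sample $z$ of size $k$ in which $y$ occurs $n_y$ times, define
$$G_z=\frac1k\sum_{y:\,n_y\ge2}n_y\delta_y+\frac{\#\{y:n_y=1\}}k\,\delta_{y_0},\qquad \ell(z)=H(G_z)-\frac1k\sum_y\sqrt{n_y}.$$
Thus $G_z$ is the empirical measure with the values seen only once moved to $y_0$. Write $z_I$ for the subsample indexed by $I$, and define
$$a(z)=\begin{cases}\ell(z),&|z|=1,\\[2pt] \ell(z)-\dbinom{2k}{k}^{-1}\displaystyle\sum_{|I|=k}\ell(z_I),&|z|=2k,\quad k=1,2,4,\dots,\\[2pt] 0,&\text{otherwise.}\end{cases}\tag{13}$$
Finally, let
$$\epsilon_k(F)=\sum_y\min\Big\{F\{y\},\sqrt{F\{y\}/k}\Big\}.$$
By dominated convergence, $\epsilon_k(F)\to0$ for every $F\in\mathcal D$.

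**Lemma 5.1** *The function $a$ is nonnegative. For every $F\in\mathcal D$ and every power of two $k$,*
$$0\le H(F)-\sum_{j\le k}\int a\,dF^j\le\tfrac98\epsilon_k(F).\tag{14}$$

PROOF. If $|z|=1$, then $a(z)=H(\delta_{y_0})-1\ge0$.

Let $|z|=2k$, and let $I$ be a uniformly chosen subset of size $k$. In this part of the proof $\mathbb E$ denotes expectation over $I$. Let $V_y$ count the occurrences of $y$ in $z_I$. Put $h(n)=n$ for $n\ge2$ and $h(0)=h(1)=0$. Then
$$\|G_{z_I}-G_z\|\le\frac1k\sum_y|2h(V_y)-h(n_y)|.$$
The Lipschitz bound for $H$ gives
$$2k\,a(z)\ge\sum_y\Big[2\,\mathbb E\sqrt{V_y}-\sqrt{n_y}-\tfrac1{16}\mathbb E|2h(V_y)-h(n_y)|\Big].\tag{15}$$
A term with $n_y=1$ vanishes. This is the reason for moving the singletons.

Consider a term with $n=n_y\ge2$, and write $V=V_y$. This hypergeometric variable has mean $n/2$ and variance at most $n/4$. Hölder's inequality gives $(\mathbb EV)^3\le(\mathbb E\sqrt V)^2\,\mathbb EV^2$, so
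$$2\,\mathbb E\sqrt V\ge\sqrt n\,\sqrt{\frac{2n}{n+1}}\ge\sqrt{4n/3}.$$
Also,
$$\mathbb E|2h(V)-h(n)|\le\mathbb E|2V-n|+2\le(1+\sqrt2)\sqrt n.$$
Since $\sqrt{4/3}-1>0.154>(1+\sqrt2)/16$, every term in (15) is nonnegative.

For $k$ a power of two, the sum in (14) telescopes to $E_F\ell(z)$, where $z$ is a sample of size $k$ from $F$. The inequalities
$$E_F\sqrt{n_y}\le\min\big\{kF\{y\},\sqrt{kF\{y\}}\big\},\qquad E_F\big|n_y/k-F\{y\}\big|\le\min\big\{2F\{y\},\sqrt{F\{y\}/k}\big\}$$
show that the penalty in $\ell$ has mean at most $\epsilon_k(F)$, and that $E_F\|F_k-F\|\le2\epsilon_k(F)$. The number of singletons is at most $\sum_y\sqrt{n_y}$, so $E_F\|G_z-F\|\le4\epsilon_k(F)$. Consequently
$$|H(F)-E_F\ell(z)|\le\big(1+\tfrac4{32}\big)\epsilon_k(F).$$
The partial sums are increasing and converge to $H(F)$. This proves (14). $\square$

**THEOREM 3.** *Let $\Pi$ be a spatial NTR law as in Section 2, and assume (12). Then $\Pi^L$ has a latent sample representation in which $z$ is the concatenation of $m$ blocks with joint law*
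$$Q(dz^{(1)},\dots,dz^{(m)})=\frac{\prod_{i=1}^ma(z^{(i)})}{E[H^m]}\;\mu(z,Y_z)\,\eta^*(dz).\tag{16}$$
*The function $a$ does not depend on the prior. Under the joint law $Q(dz)\Pi_z(dF)$,*
$$\mathbb P\{K>k\mid F\}\le5m\,\epsilon_k(F),\qquad k\ge1.\tag{17}$$

PROOF. Lemma 5.1 gives $H=\sum_j\int a\,dF^j$. Raise this to the power $m$ and apply (4) to obtain (16). The same identity shows that, given $F$, the blocks are iid with law $a(z)F^{|z|}(dz)/H(F)$.

Let $K_1$ be the size of the first block. For $j\le k$ we have $\epsilon_j\le\sqrt{k/j}\,\epsilon_k$. Apply (14) at the largest power of two not exceeding $j$, and use $H\ge1$. This gives
$$\mathbb P\{K_1>j\mid F\}\le\tfrac98\sqrt2\,\epsilon_j(F)\le\tfrac85\epsilon_j(F),\qquad j\ge1.$$
Subadditivity gives $\epsilon_k(F)\ge k^{-1/2}\ge1/k$. Hence
$$\mathbb E[\min(K_1,k)\mid F]\le1+\tfrac85\epsilon_k(F)\sum_{j=1}^{k-1}\sqrt{k/j}\le5k\,\epsilon_k(F).$$
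Finally, $\min(K,k)$ is at most the sum of the block sizes, each truncated at $k$. Markov's inequality gives (17). $\square$

### 5.2 Bounds in terms of the Lévy measure

**Corollary 5.1** *Assume (12). Suppose that, for some $\gamma\in[1/2,1)$ and $R\ge1$,*
$$\int u^\gamma\rho(du|s)\le R\int u\,\rho(du|s)\qquad\text{for every }s.$$
*Then the representation (16) satisfies*
$$Q\{K>k\}\le5\lceil40B\rceil\,\big[r^{1-\gamma}+8R(2B+1)\big]\,k^{-(1-\gamma)}.$$

PROOF. We have $\epsilon_k(F)\le k^{\gamma-1}\sum_yF\{y\}^\gamma$. The fixed points contribute at most $r^{1-\gamma}$ to this sum. Let $W=\sum u^\gamma S(s-)^\gamma$ be the contribution of the points of $N$. By (17), it suffices to show that the mean of $W$ under $\Pi^L$ is at most $8R(2B+1)$.

Consider the predictable function
$$g(u,s)=S(s-)^\gamma\Big(\frac{u^\gamma}{8R}-\frac u2\Big).$$
For $x,y\in[0,1]$ one has $e^{x-y}-1\le2x-y/2$. Therefore $\int(e^g-1)\rho(du|s)\le0$. The exponential supermartingale of the Poisson random measure then gives $E\exp(\int g\,dN)\le1$.

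Since $u/2\le1-(1-u)^\gamma$,
$$\sum S(s-)^\gamma\,\frac u2\le\sum\big[S(s-)^\gamma-S(s)^\gamma\big]\le1.$$
Thus $E\exp(W/(8R))\le e$. By (12), $d\Pi^L/d\Pi\le e^{2B}$. Jensen's inequality under $\Pi^L$ finishes the proof. $\square$

For example, take a beta process whose concentration function is at most $c_0$, and observe $n$ individuals in the model of Section 3.0.1 with uniformly bounded $b_i$. After James's update, the corollary applies with
$$\gamma=\tfrac12,\qquad r\le n,\qquad R=\sqrt{\pi(c_0+n+1/2)},\qquad B=O(n).$$
The value of $R$ comes from $\Gamma(x+1/2)\le\sqrt x\,\Gamma(x)$. Hence $K=O_P(n^5)$, uniformly in the data.

### 5.3 Dirichlet process

The next example shows that the latent sample may need size of order $B^2$. In this example the construction (16) has the best possible order.

**Proposition 5.1** *Let $\Pi$ be a Dirichlet process, within the setting of Section 2, with parameter $2F_0$. Let $F_0(A)=1/2$ and $L(F)=\exp(-B|F(A)-1/2|)$. Every latent sample representation satisfies*
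$$Q\{K>B^2/16-3\}\ge1/2.$$
*The representation (16) satisfies $Q\{K>k\}\le15\lceil40B\rceil k^{-1/2}$.*

PROOF. Under $\Pi$ the variable $P=F(A)$ is uniform. Under $\Pi^L$ the mean of $(P-1/2)^2$ is therefore at most $2/B^2$. Given a complete sample of size $k$, $P$ has a beta law with some mean $v$ and variance $v(1-v)/(k+3)$. The conditional mean of $(P-1/2)^2$ is then
$$(v-\tfrac12)^2+\frac{v(1-v)}{k+3}\ge\frac1{4(k+3)}.$$
So $\int(K+3)^{-1}dQ\le8/B^2$, and Markov's inequality gives the first claim.

The normalized restrictions of $F$ to $A$ and to its complement are Dirichlet processes of total mass one. They are independent of $P$ under both $\Pi$ and $\Pi^L$. For each, the expected sum of the square roots of the weights is $\int_0^1x^{-1/2}dx=2$. The mean of $\epsilon_k(F)$ under $\Pi^L$ is thus at most $2\sqrt{2/k}$. Now apply (17). $\square$

## 6 Selection bias and truncation

Let $\Pi$ be regular and without fixed points. Let $w_1,\dots,w_n:\mathcal S\to[0,\infty)$ be measurable, with $0<F(w_i)<\infty$ almost surely. Given $F$, the observations are independent with laws $w_iF/F(w_i)$. By (4), for almost every observed sample $z^0$ the posterior is $(\Pi_{z^0})^L$, where $L=\prod_iF(w_i)^{-1}$.

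The positive half of the next theorem uses the unselected individuals of Turnbull (1976); see also Rao, Lin and Dunson (2016). The negative half is an almost sure counterpart of the obstructions for unbounded variables in Jacob and Thiery (2015).

**THEOREM 4.** *Under these assumptions, for almost every $z^0$, the law $(\Pi_{z^0})^L$ has a latent sample representation if and only if every $w_i$ is $\eta$-essentially bounded.*

*In the bounded case, scale the weights so that $w_i\le1$. The posterior is then the mixture of the laws $\Pi_{(z^0,z)}$, where $z$ consists of $n$ possibly empty blocks with joint law proportional to*
$$\prod_{i=1}^n\prod_{j}\big[1-w_i(z^{(i)}_j)\big]\,M_{z^0}(dz).$$
*Here $M_{z^0}$ is the measure $M$ of (4) computed for $\Pi_{z^0}$. In the unbounded case there is no representation of type (d) either.*

PROOF. In the bounded case, expand
$$F(w_i)^{-1}=\sum_{k\ge0}F(1-w_i)^k$$
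and apply (9) to $\Pi_{z^0}$.

Suppose instead that $w_1$ is essentially unbounded. Work under $\Pi_{z^0}$, which is regular, and write $N$ and $\lambda$ for its Poisson part and intensity. By Theorem 2, it suffices to rule out an almost sure inequality $L\ge\delta F^k(A)$ with $M_{z^0}(A)>0$. Assume that one holds.

Choose $t<\tau$ beyond all observed times, and $\varepsilon>0$, so that the event
$$\mathcal E=\big\{F^k(A\cap\mathcal S_t^k)\ge\varepsilon,\quad F(w_iI_{\mathcal S_t})\ge\varepsilon\ \text{for all }i,\quad S(t)\ge2\varepsilon\big\}$$
has positive probability. Given $V>0$, choose $t'\in(t,\tau)$ so that $\{w_1>V\}\cap\mathcal S_{t'}$ has positive $\eta$-measure.

The ratio $S(t')/S(t)$ is independent of $\mathcal E$, and it is at least $1/2$ with positive probability. Indeed, the jumps in $(t,t']$ above any threshold are absent with positive probability. For the remaining jumps, the mean of $\sum-\log(1-u)$ tends to zero with the threshold. Hence $\mathcal E'=\mathcal E\cap\{S(t')\ge\varepsilon\}$ has positive probability.

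By regularity there is $b\in(0,1/2]$ such that
$$J=\big\{(u,s,x):\ s\le t',\ w_1(s,x)>V,\ b\le-\log(1-u)\le2b\big\}$$
has $0<\lambda(J)<\infty$. Add to $N$ a further $\lceil1/b\rceil$ independent points with law $\lambda(\cdot\cap J)/\lambda(J)$, and call the resulting distribution $F'$. By the Mecke formula, the law of $F'$ is absolutely continuous with respect to that of $F$. So the assumed inequality also holds almost surely for $F'$.

The product of the factors $1-u$ over the added points lies in $[e^{-3},e^{-1}]$. Every old atom therefore keeps at least the fraction $e^{-3}$ of its mass. On $\mathcal E'$, the added atoms receive total mass at least $S(t')(1-e^{-1})\ge\varepsilon/2$. On this event,
$$\delta e^{-3k}\varepsilon\le\delta(F')^k(A)\le L(F')\le\frac2{V\varepsilon}\Big(\frac{e^3}\varepsilon\Big)^{n-1}.$$
Since $\varepsilon$ does not depend on $V$, this is impossible for large $V$. $\square$

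Thus, under the assumptions of this section, length biased sampling with $w_i(t,x)=t$ has a representation exactly when $\tau<\infty$.

### 6.0.1 Double truncation

For interval weights the latent variables reduce to $n$ integers, and no additional atoms are needed.

**Proposition 6.1** *In the setting of Theorem 4, let $w_i(t,x)=I\{a_i<t\le b_i\}$ with $0\le a_i<b_i<\tau$. Let $T_1,\dots,T_n$ be the observed times. For $\mathbf k\in\{0,1,\dots\}^n$ put*
$$Y_{\mathbf k}(s)=\sum_{i=1}^n\big[I\{a_i<s<T_i\}+k_iI\{a_i<s\le b_i\}\big].$$
*For almost every $z^0$, the posterior is*
$$\frac{\sum_{\mathbf k}\mu(z^0,Y_{\mathbf k})\,\Pi_{z^0,Y_{\mathbf k}}}{\sum_{\mathbf k}\mu(z^0,Y_{\mathbf k})}.$$

PROOF. On the set where $a_i<T_i\le b_i$ for all $i$, the law of the data given $F$ is
$$\prod_{i=1}^n\frac{F(dz_i^0)}{S(a_i)-S(b_i)}=\prod_{i=1}^n\Big[\frac{F(dz_i^0)}{S(a_i)}\sum_{k_i\ge0}\Big(\frac{S(b_i)}{S(a_i)}\Big)^{k_i}\Big]=\sum_{\mathbf k}D_{Y_{\mathbf k}}\,\Lambda^n(dz^0).$$
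Apply (3) to each term and normalize. $\square$
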